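\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hth}{\widehat{\theta}^{K}}

\title{A Short Proof of Asymptotic Normality for State and Parameter Estimation in Partially Observed Linear Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameter of a partially observed linear differential equation can be estimated by adding a control to the equation and balancing its size against the fit to a regression spline. Clairon and Brunel showed that the resulting estimator is root-$n$ consistent and asymptotically normal, using Riccati equations and the theory of series estimators.

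We give a short proof that needs neither. Completing one square shows that the estimator depends on the spline error only through its primitive, and a variance computation shows that this primitive is asymptotically a sample mean.

The proof requires one derivative in the parameter instead of two. It also gives a central limit theorem for the whole estimated trajectory, with a penalty that is fixed or tends to infinity.
\end{abstract}

\section{Introduction}

Fitting an Ordinary Differential Equation (ODE) to noisy data by Nonlinear Least Squares can be unstable, and several methods relax the equation instead of solving it exactly. Generalized Smoothing \cite{Ramsay} penalizes the residual of a spline in the equation. Two-step estimators \cite{Varah,Brunel,GK} first smooth the data and then fit the model to the smoothed curve. Clairon and Brunel \cite{CB} combine these ideas for partially observed linear systems with unknown initial condition. Their Deterministic Kalman Filter estimator $\hth$ minimizes the value $S$ of a control problem that tracks a regression spline $\hY$. Their main result \cite[Theorem 4.1]{CB} is that $\hth$ is root-$n$ consistent and asymptotically normal.

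The analysis in \cite{CB} expresses $S$ through a matrix Riccati equation and an adjoint equation. It controls the dependence of their solutions on the parameter and the data, linearizes the estimator, and concludes with Newey's limit theorems for series estimators \cite{Newey}. Riccati equations also underlie the fully observed case \cite{BC}, the later article \cite{CB19} and the discrete variant \cite{Clairon}. The nonlinear extension \cite{CB18} uses the Pontryagin maximum principle.

We replace this analysis by one identity, formula \eqref{eq:S} below. Up to a term that does not involve the parameter, $S$ is a polynomial of degree two in an element $\ell$ of the Sobolev space $H^1$, obtained by integrating the spline error. The coefficients are built from the model by products and inverses of bounded operators, so their regularity is immediate. Moreover $\ell$ is of order $n^{-1/2}$, although the spline error is larger in $L^2$. A first order expansion is therefore enough. Apart from basic facts on linear ODEs and Hilbert spaces, we use only the approximation order of splines and the central limit theorem for i.i.d.\ variables.

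The ingredients have precedents. Eliminating the linear variables of a least squares problem is the variable projection method of Golub and Pereyra \cite{GP}. Treating a minimum distance estimator as a differentiable functional is classical \cite{Beran,Millar}. The root-$n$ behavior of smoothers in weak norms is the plug-in property of Bickel and Ritov \cite{BR}, which Nickl and P\"otscher \cite{NP} use for minimum distance estimation with spline density estimators. Our bound on the spline Gram matrix is the usual one from \cite{Newey}, and is reproved here. Our contribution is the reduction of the theorem of \cite{CB} to these elementary steps.

Section 2 defines the estimator and proves the identity. Section 3 gives consistency, and Section 4 completes the proof of the main theorem. Section 5 treats the states and the role of the penalty. The appendix recovers the filtering formulas, which are not used in any of these proofs.

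\section{Model and methodology}

\subsection{Model and Notations}

For $\theta\in\Theta\subset\R^p$, let $A_\theta:[0,T]\to\R^{d\times d}$ and $r_\theta:[0,T]\to\R^d$ be continuous. For $x_0\in\R^d$ and $u\in L^2([0,T],\R^d)$, let $X_{\theta,x_0,u}$ solve
\begin{equation}\label{eq:ode}
\dot x=A_\theta x+r_\theta+u,\qquad x(0)=x_0 .
\end{equation}
The true state is $X^*=X_{\theta^*,x_0^*,0}$ and the true output is $Y^*=CX^*$, where $C$ is a known $d'\times d$ matrix. The data are
\[
Y_i=Y^*(t_i)+\epsilon_i,\qquad \Ex(\epsilon_i\mid t_i)=0,\qquad i=1,\dots,n .
\]
Let $\Phi_\theta$ solve $\dot\Phi=A_\theta\Phi$, $\Phi(0)=I_d$. The observability matrix is $O_\theta(T)=\int_0^T\Phi_\theta^\top C^\top C\Phi_\theta\,dt$.

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ on $[0,T]$. Let $H$ be the Sobolev space $H^1([0,T],\R^d)$ with $\|x\|_H^2=|x(0)|^2+\|\dot x\|^2$. By the Cauchy--Schwarz inequality,
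\begin{equation}\label{eq:sob}
|x(t)|^2\le(1+T)\|x\|_H^2,\qquad 0\le t\le T .
\end{equation}
In particular $\cC:x\mapsto Cx$ is bounded from $H$ to $L^2$. A dagger denotes a Hilbert space adjoint, and $c$ a constant that may change from line to line.

\subsection{The profiled cost}

For $\lambda>0$ and a signal $\zeta\in L^2([0,T],\R^{d'})$, the criterion of \cite{CB} is
\begin{equation}\label{eq:def}
S(\zeta;\theta,\lambda)=\inf_{x_0\in\R^d,\ u\in L^2}\Big\{\|\zeta-CX_{\theta,x_0,u}\|^2+\lambda\|u\|^2\Big\}.
\end{equation}
An optional term $x_0^\top Qx_0$ is set to zero in the asymptotic theory of \cite{CB}; we include it only in the appendix. Given a nonparametric estimate $\hY$ of $Y^*$, the estimator $\hth$ is any measurable minimizer of $S(\hY;\cdot,\lambda)$ on $\Theta$. The state estimator $\hX$ is the optimal trajectory in \eqref{eq:def} for $\zeta=\hY$ and $\theta=\hth$.

We put $S_0(\theta)=S(Y^*;\theta,\lambda)$, and we measure the error in the signal by
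\[
\ell=\cC^\dagger(\zeta-Y^*)\in H,\qquad\text{that is,}\qquad \langle\ell,x\rangle_H=\langle\zeta-Y^*,Cx\rangle\quad\text{for all }x\in H .
\]
Explicitly, $\dot\ell(t)=\int_t^TC^\top(\zeta-Y^*)$ and $\ell(0)=\int_0^TC^\top(\zeta-Y^*)$.

\begin{prop}\label{prop:identity}
Suppose that $O_\theta(T)$ is nonsingular. There exist $w_\theta\in H$, $v_\theta\in L^2$ and a bounded operator $R_\theta$ on $H$ with the following property. For every $\zeta$, the problem \eqref{eq:def} has a unique minimizer, its trajectory is $X^*+w_\theta+R_\theta\ell$, and
\begin{align}
S(\zeta;\theta,\lambda)&=S_0(\theta)-2\langle w_\theta,\ell\rangle_H-\langle R_\theta\ell,\ell\rangle_H+\|\zeta-Y^*\|^2,\label{eq:S}\\
S_0(\theta)&=\|Cw_\theta\|^2+\|v_\theta\|^2.\label{eq:S0}
\end{align}
\end{prop}

\begin{proof}
Let $Z=\R^d\times L^2$. The bounded operator $\Lambda_\theta:H\to Z$, $x\mapsto(x(0),\dot x-A_\theta x)$, is bijective by existence and uniqueness for linear ODEs. Hence its inverse is bounded. In the variable $z=(y,v)=(x_0-x_0^*,\sqrt\lambda\,u)$ we have $X_{\theta,x_0,u}=X^*+b_\theta+D_\theta z$, where
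\begin{equation}\label{eq:bD}
b_\theta=\Lambda_\theta^{-1}(x_0^*,r_\theta)-X^*,\qquad D_\theta(y,v)=\Lambda_\theta^{-1}(y,\lambda^{-1/2}v).
\end{equation}
The cost in \eqref{eq:def} is therefore
\[
J(z)-2\langle b_\theta+D_\theta z,\ell\rangle_H+\|\zeta-Y^*\|^2,\qquad J(z)=\|C(b_\theta+D_\theta z)\|^2+\|v\|^2 .
\]
The quadratic part of $J$ is $\langle N_\theta z,z\rangle_Z=\|CD_\theta z\|^2+\|v\|^2$, with $N_\theta=D_\theta^\dagger\cC^\dagger\cC D_\theta+\operatorname{diag}(0,I)$. Since $O_\theta(T)$ is nonsingular,
\[
|y|\le c\|C\Phi_\theta y\|=c\|CD_\theta z-CD_\theta(0,v)\|\le c\,(\|CD_\theta z\|+\|v\|).
\]
Thus the self-adjoint operator $N_\theta$ is coercive, and so it is invertible. Define
\begin{equation}\label{eq:zwR}
z_\theta=(y_\theta,v_\theta)=-N_\theta^{-1}D_\theta^\dagger\cC^\dagger\cC b_\theta,\qquad w_\theta=b_\theta+D_\theta z_\theta,\qquad R_\theta=D_\theta N_\theta^{-1}D_\theta^\dagger .
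\end{equation}
The point $z_\theta$ minimizes $J$, which gives \eqref{eq:S0}. At $z=z_\theta+k$ the cost equals
\[
S_0(\theta)-2\langle w_\theta,\ell\rangle_H+\|\zeta-Y^*\|^2+\langle N_\theta k,k\rangle_Z-2\langle k,D_\theta^\dagger\ell\rangle_Z .
\]
Its unique minimum is at $k=N_\theta^{-1}D_\theta^\dagger\ell$. This gives \eqref{eq:S} and the optimal trajectory.
\end{proof}

\section{Consistency of the estimator}

\subsection{Properties of the criterion}

We keep the numbering of the conditions in \cite{CB}.
\begin{description}
\item[C1:] $\Theta$ is compact and $\theta^*$ is an interior point.
\item[C2a:] $O_\theta(T)$ is nonsingular for every $\theta\in\Theta$.
\item[C2b:] The only pair $(\theta,x_0)\in\Theta\times\R^d$ with $CX_{\theta,x_0,0}=Y^*$ is $(\theta^*,x_0^*)$.
\item[C3:] $A_\theta(t)$ and $r_\theta(t)$ are jointly continuous in $(t,\theta)$.
\item[C4:] Their first derivatives in $\theta$ exist and are jointly continuous in $(t,\theta)$.
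\end{description}

\begin{prop}\label{prop:reg}
Under C1--C3, the quantities in \eqref{eq:S0}--\eqref{eq:zwR} are norm continuous in $\theta$. The vectors $b_\theta,z_\theta,w_\theta$ vanish at $\theta^*$, and $S_0(\theta)=0$ if and only if $\theta=\theta^*$. Under C1--C4, these quantities are $C^1$ in the interior of $\Theta$.
\end{prop}

\begin{proof}
By uniform continuity on compact sets, $\theta\mapsto(A_\theta,r_\theta)$ is continuous for the supremum norm, and $C^1$ under C4. The operator $\Lambda_\theta$ is a continuous affine function of $A_\theta$. Everything else is obtained by sums, products, adjoints and inverses, which preserve continuity and the class $C^1$.

We have $b_{\theta^*}=0$, hence $z_{\theta^*}=0$, $w_{\theta^*}=0$ and $S_0(\theta^*)=0$. Conversely, if $S_0(\theta)=0$, the minimizer for $\zeta=Y^*$ has $u=0$ and output $Y^*$. Then $\theta=\theta^*$ by C2b.
\end{proof}

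In particular, $S(\hY;\cdot,\lambda)$ is continuous and attains its minimum on $\Theta$.

\subsection{Consistency}

From now on $\ell=\cC^\dagger(\hY-Y^*)$. Statements made ``as $\ell\to0$'' are deterministic. They refer to the norm of $H$, and they hold uniformly in $\hY\in L^2$ and in the choice of the minimizer.

\begin{thm}\label{thm:cons}
Under C1--C3, $\hth\to\theta^*$ and $\|\hX-X^*\|_H\to0$ as $\ell\to0$. In particular, both estimators are consistent if $\|\hY-Y^*\|\to0$ in probability.
\end{thm}

\begin{proof}
Insert \eqref{eq:S} in the inequality $S(\hY;\hth,\lambda)\le S(\hY;\theta^*,\lambda)$. The term $\|\hY-Y^*\|^2$ cancels, and $w_\theta,R_\theta$ are bounded on $\Theta$, so
\[
S_0(\hth)\le c\,(\|\ell\|_H+\|\ell\|_H^2).
\]
By compactness, $S_0$ has a positive lower bound outside any open neighborhood of $\theta^*$. Hence $\hth\to\theta^*$, and then $\hX-X^*=w_{\hth}+R_{\hth}\ell\to0$. The last claim follows from $\|\ell\|_H\le c\|\hY-Y^*\|$.
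\end{proof}

\section{Asymptotics of $\hth$}

Now each coordinate of $\hY$ is the least squares fit to the data in a spline space of dimension $K=K_n$. Condition C5 of \cite{CB} asks for second derivatives of $A_\theta$ and $r_\theta$ in $\theta$, and we do not need it. The other conditions are as follows.
\begin{description}
\item[C6:] The Hessian of $S_0$ at $\theta^*$ is nonsingular.
\item[C7:] The pairs $(t_i,Y_i)$ are i.i.d., and $\operatorname{Var}(Y_i\mid t_i)=\sigma I_{d'}$ with $\sigma<\infty$.
\item[C8:] Each $t_i$ is uniform on $[0,T]$.
\item[C9:] For some integer $s\ge1$, $A_{\theta^*}$ and $r_{\theta^*}$ are $C^{s-1}$ in $t$, $\sqrt nK^{-s}\to0$ and $K^4/n\to0$.
\item[C10:] The splines have a fixed order $m\ge s$. Their knots are deterministic, with spacings between $c_1K^{-2}$ and $c_2K^{-1}$ for some constants $c_1,c_2>0$.
\end{description}

Two of these statements need comment. First, C6 is printed in \cite{CB} with the mixed derivative $\partial^2S/\partial\theta^\top\partial Y$, but it is described there as a second order optimality condition, and the companion paper \cite{BC} uses the Hessian. We check below that the printed version implies ours, so both readings are covered. Second, C10 is printed as the requirement that the mesh tend to zero, with the order and spacing left implicit. We have written out the usual convention behind the rate $K^{-s}$ in C9, in a form that includes uniform and quasi-uniform knots. Remark \ref{rem:knots} shows that the theorem is false without a convention of this kind.

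The proof has two stages: $\hth-\theta^*$ is asymptotically linear in $\ell$, and $\ell$ is asymptotically a sample mean.

\subsection{Linearization}

Let $W$ and $V$ be the derivatives of $w_\theta$ and $v_\theta$ at $\theta^*$. We view them both as operators on $\R^p$ and as $d\times p$ matrix functions of $t$. Put
\[
G=CW,\qquad \Sigma=\int_0^TG^\top G\,dt,\qquad M=\Sigma+\int_0^TV^\top V\,dt .
\]
Since $w_\theta$ and $v_\theta$ are $C^1$ and vanish at $\theta^*$, differentiating \eqref{eq:S0} and \eqref{eq:S} gives, for $\theta$ near $\theta^*$,
\begin{align}
\tfrac12\nabla S_0(\theta)&=(\cC\,\partial_\theta w_\theta)^\dagger\cC w_\theta+(\partial_\theta v_\theta)^\dagger v_\theta=M(\theta-\theta^*)+o(|\theta-\theta^*|),\label{eq:grad0}\\
\tfrac12\nabla_\theta S(\hY;\theta,\lambda)&=\tfrac12\nabla S_0(\theta)-(\partial_\theta w_\theta)^\dagger\ell+O(\|\ell\|_H^2).\label{eq:grad}
\end{align}
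By \eqref{eq:grad0}, the Hessian in C6 exists under C1--C4 and equals $2M$. By \eqref{eq:grad}, the mixed derivative at $(Y^*,\theta^*)$ is the map $e\mapsto-2\int_0^TG^\top e\,dt$. If this map is nonsingular, that is, of rank $p$, then $M\ge\Sigma>0$ and C6 holds.

\begin{prop}\label{prop:lin}
Under C1--C4 and C6, as $\ell\to0$,
\[
\hth-\theta^*=M^{-1}W^\dagger\ell+o(\|\ell\|_H).
\]
\end{prop}

\begin{proof}
By Theorem \ref{thm:cons}, $a=\hth-\theta^*$ tends to $0$. For small $\ell$, the point $\hth$ is therefore interior and the gradient \eqref{eq:grad} vanishes there. As $\partial_\theta w_\theta$ is continuous, this reads
\[
Ma+o(|a|)=W^\dagger\ell+o(\|\ell\|_H).
\]
Since $M$ is invertible, we get first $|a|=O(\|\ell\|_H)$ and then the claim.
\end{proof}

\subsection{The integrated spline error}

Let $\Pi$ be the $L^2$ projection on the spline space, applied coordinatewise, and let $\rho=Y^*-\Pi Y^*$. We use the classical approximation bound \cite[Chapter XII]{deBoor}: if $f\in C^j$ with $1\le j\le m$, the splines of order $m$ on a knot sequence of mesh $\delta$ approximate $f$ uniformly within $c_m\delta^j\sup|f^{(j)}|$. By C9 and the ODE, $Y^*$ is $C^s$. Also $K\to\infty$, and $C^1$ is dense in $L^2$. Hence
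\begin{equation}\label{eq:approx}
\|\rho\|=O(K^{-s})=o(n^{-1/2}),\qquad \|\Pi g-g\|\to0\quad\text{for every }g\in L^2 .
\end{equation}
Let $q=(q_1,\dots,q_K)^\top$ be an $L^2$-orthonormal basis of the scalar splines. On a knot interval of length $\Delta$, a spline $f$ is a polynomial of degree less than $m$. Equivalence of norms and rescaling give $f(t)^2\le c\,\Delta^{-1}\|f\|^2$ on that interval. Taking $f=q(t)^\top q(\cdot)$, for which $f(t)=\|f\|^2=|q(t)|^2$, we obtain
\begin{equation}\label{eq:q}
\sup_t|q(t)|^2=O(K^2).
\end{equation}
Finally, by \eqref{eq:sob} we can define i.i.d.\ centered elements $\eta_i$ of $H$, with $\Ex\|\eta_i\|_H^2<\infty$, by
\[
\langle\eta_i,x\rangle_H=T\,\epsilon_i^\top Cx(t_i),\qquad x\in H .
\]

\begin{prop}\label{prop:spline}
Under C7--C10, we have $\ell=\frac1n\sum_{i=1}^n\eta_i+o_P(n^{-1/2})$ in $H$. In particular, $\|\ell\|_H=O_P(n^{-1/2})$.
\end{prop}

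\begin{proof}
We first compare $\hY-Y^*$ with $\xi_n(t)=\frac Tn\sum_iq(t)^\top q(t_i)\,\epsilon_i$. This is done one coordinate at a time, so suppose for the moment that $d'=1$. Put
\[
\Gamma_n=\frac Tn\sum_iq(t_i)q(t_i)^\top,\qquad \alpha_n=\frac Tn\sum_iq(t_i)\epsilon_i,\qquad \beta_n=\frac Tn\sum_iq(t_i)\rho(t_i).
\]
These are averages of i.i.d.\ terms with means $I_K$, $0$ and $0$, the last because $\rho$ is orthogonal to the splines. By \eqref{eq:q} and $\int_0^T|q|^2=K$,
\begin{gather*}
\Ex|\Gamma_n-I_K|^2\le\frac Tn\int_0^T|q|^4=O\Big(\frac{K^3}n\Big),\qquad \Ex|\alpha_n|^2=\frac{\sigma TK}n,\\
\Ex|\beta_n|^2=\frac Tn\int_0^T|q|^2\rho^2=O\Big(\frac{K^2\|\rho\|^2}n\Big).
\end{gather*}
So $\Gamma_n$ is invertible with probability tending to one, and $|\Gamma_n^{-1}-I_K|=O_P(\sqrt{K^3/n})$. The normal equations give $\hY-\Pi Y^*=q^\top\Gamma_n^{-1}(\alpha_n+\beta_n)$, while $\xi_n=q^\top\alpha_n$. Therefore
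\begin{equation}\label{eq:step1}
\|\hY-\Pi Y^*-\xi_n\|=|(\Gamma_n^{-1}-I_K)\alpha_n+\Gamma_n^{-1}\beta_n|=O_P\Big(\frac{K^2}n+\frac{K\|\rho\|}{\sqrt n}\Big).
\end{equation}
With \eqref{eq:approx} and $K^4/n\to0$, this shows that $\|\hY-Y^*-\xi_n\|=o_P(n^{-1/2})$, for any $d'$. Thus $\ell=\cC^\dagger\xi_n+o_P(n^{-1/2})$ in $H$.

Next let $(f_j)$ be an orthonormal basis of $H$, and put $g_j=Cf_j$. Parseval's identity for the $d$ coordinates of the evaluation map in \eqref{eq:sob} gives $\sum_j|f_j(t)|^2\le d(1+T)$. Hence $\sum_j\|g_j\|^2<\infty$. The coefficient of $\cC^\dagger\xi_n-\frac1n\sum_i\eta_i$ along $f_j$ is $\frac Tn\sum_i\epsilon_i^\top(\Pi g_j-g_j)(t_i)$, so
\[
n\,\Ex\Big\|\cC^\dagger\xi_n-\frac1n\sum_i\eta_i\Big\|_H^2=\sigma T\sum_j\|\Pi g_j-g_j\|^2 .
\]
The $j$th term of the last sum is at most $\|g_j\|^2$ and tends to $0$ by \eqref{eq:approx}. Dominated convergence gives the expansion. The rate follows from $\Ex\|\frac1n\sum_i\eta_i\|_H^2=\frac1n\Ex\|\eta_1\|_H^2$.
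\end{proof}

\subsection{Rate and limit law}

\begin{thm}[{\cite[Theorem 4.1]{CB}, without C5}]\label{thm:main}
Fix $\lambda>0$. Under C1--C4 and C6--C10,
\[
\sqrt n\,(\hth-\theta^*)=\frac T{\sqrt n}\sum_{i=1}^nM^{-1}G(t_i)^\top\epsilon_i+o_P(1)\ \xrightarrow{\ d\ }\ \mathcal N\big(0,\ \sigma T\,M^{-1}\Sigma M^{-1}\big).
\]
In particular, $\hth-\theta^*=O_P(n^{-1/2})$.
\end{thm}

\begin{proof}
Combine Propositions \ref{prop:lin} and \ref{prop:spline}. The vectors $W^\dagger\eta_i=T\,G(t_i)^\top\epsilon_i$ are i.i.d.\ and centered, with covariance $\sigma T\Sigma$, so the central limit theorem in $\R^p$ applies.
\end{proof}

\begin{rem}\label{rem:knots}
A mesh tending to zero is not enough by itself. Take $T=d=d'=p=C=1$, $A_\theta=0$ and $r_\theta=\theta\dot\phi$, where $\phi(t)=\sqrt2\cos\pi t$. Let $\Theta=[0,2]$, $\theta^*=1$ and $X^*=\phi$. The problem \eqref{eq:def} is diagonal in the cosine basis, and $\hth=\langle\hY,\phi\rangle$ whenever this number lies in $\Theta$. Take $K\sim n^{1/5}$, so that C9 holds with $s=3$, and keep the lower bound on the spacings. If $n^{1/4}\|\rho\|\to\infty$, then \eqref{eq:step1} and $\langle\xi_n,\phi\rangle=O_P(n^{-1/2})$ give
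\[
\hth-\theta^*=-(1+o_P(1))\|\rho\|^2,
\]
so the root-$n$ rate fails. This happens for order $m=1$ with uniform knots, and for any fixed order if the first knot interval shrinks slowly enough. Without a lower bound on the spacings, a B-spline can vanish at every $t_i$, and then $\hY$ is not determined by the data.
\end{rem}

\section{State Estimation}

The same two propositions give the rates and limit laws for the states studied in \cite[Section 5]{CB}.

\subsection{Estimation of the states on $[0,T]$}

\begin{thm}\label{thm:state}
Under the conditions of Theorem \ref{thm:main}, $\sqrt n\,(\hth-\theta^*,\hX-X^*)$ converges in law in $\R^p\times H$ to a centered Gaussian element. In particular, $\sup_t|\hX(t)-X^*(t)|=O_P(n^{-1/2})$, and $\hX(t)$ is asymptotically normal for each $t$, including $t=0$ and $t=T$.
\end{thm}

\begin{proof}
By Propositions \ref{prop:identity}, \ref{prop:reg} and \ref{prop:lin},
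\begin{equation}\label{eq:state}
\hX-X^*=w_{\hth}+R_{\hth}\ell=(WM^{-1}W^\dagger+R_{\theta^*})\ell+o(\|\ell\|_H).
\end{equation}
By Proposition \ref{prop:spline}, the normalized pair is thus a bounded linear image of $n^{-1/2}\sum_i\eta_i$, up to $o_P(1)$. Normalized sums of i.i.d.\ centered square integrable elements of a separable Hilbert space converge in law to a centered Gaussian element \cite[Section 1.8]{VW}. The remaining claims follow from \eqref{eq:sob}.
\end{proof}

\subsection{Influence of $\lambda$}

The result of \cite{CB} on the initial state assumes $\lambda_n\to\infty$. Theorem \ref{thm:state} shows that a fixed $\lambda$ suffices, and we now cover varying penalties as well. The formulas \eqref{eq:bD} and \eqref{eq:zwR} involve $\lambda$ only through $\mu=\lambda^{-1/2}$, and $D_\theta$ is affine in $\mu$. The proofs of Propositions \ref{prop:identity} and \ref{prop:reg} remain valid at $\mu=0$, with $u=\mu v$. This case, written $\lambda=\infty$, is the $L^2$ fit of $\hY$ by exact solutions of the model, as in $L_2$ calibration \cite{TW}.

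\begin{lem}\label{lem:C6}
Under C1--C4, if C6 holds for one $\lambda\in(0,\infty]$, then $M$ and $\Sigma$ are positive definite for every $\lambda\in(0,\infty]$. In particular, the limit in Theorem \ref{thm:main} is nondegenerate when $\sigma>0$.
\end{lem}

\begin{proof}
Let $B$ be the derivative of $b_\theta$ at $\theta^*$, which does not depend on $\lambda$. Differentiate $z_\theta$ and $w_\theta$ in \eqref{eq:zwR} at $\theta^*$ in a direction $a\ne0$. Since $b_{\theta^*}=0$ and $z_{\theta^*}=0$, we get the same formulas with $Ba$ in place of $b_\theta$. Hence
\[
a^\top Ma=\min_{z=(y,v)}\big\{\|C(Ba+D_{\theta^*}z)\|^2+\|v\|^2\big\},
\]
and the minimizer satisfies $Ba+D_{\theta^*}z=Wa$ and $v=Va$. The minimum is zero exactly when $CBa+C\Phi_{\theta^*}y=0$ for some $y$. This does not involve $\lambda$, which proves the claim for $M$.

Stationarity in the direction of the minimizer itself gives $\langle Ga,Ga-CBa\rangle+\|Va\|^2=0$, that is, $a^\top Ma=\langle Ga,CBa\rangle$. So $M>0$ forces $Ga\neq0$, and $\Sigma>0$.
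\end{proof}

\begin{prop}
Assume C1--C4 and C6--C10. Use penalties $\lambda_n\ge\lambda_0$, which may depend on the data, where $\lambda_0>0$ is a constant. Then
\[
|\hth-\theta^*|+\|\hX-X^*\|_H=O_P(n^{-1/2}).
\]
If also $\lambda_n\to\lambda$ in probability for a constant $\lambda\in(0,\infty]$, the conclusions of Theorems \ref{thm:main} and \ref{thm:state} hold with the limits associated with $\lambda$.
\end{prop}

\begin{proof}
The argument of Proposition \ref{prop:reg} shows that $S_0,w_\theta,v_\theta,R_\theta$ are jointly continuous in $(\theta,\mu)$ on the compact set $\Theta\times[0,\lambda_0^{-1/2}]$. So are their $\theta$-derivatives, for $\theta$ in a small closed ball around $\theta^*$. For each $\mu$, $S_0$ is positive off $\theta^*$, and $M$ is invertible by Lemma \ref{lem:C6}. By compactness, the bounds in the proof of Theorem \ref{thm:cons}, the remainders in \eqref{eq:grad0} and \eqref{eq:grad}, and the bound on $M^{-1}$ are uniform in $\mu$. Hence Proposition \ref{prop:lin} and \eqref{eq:state} hold uniformly in $\mu$, with coefficients continuous in $\mu$. Since $\ell$ does not depend on $\mu$, Proposition \ref{prop:spline} and Slutsky's lemma finish the proof.
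\end{proof}

\section{Discussion}

The proof separates the model from the smoother. The model enters through \eqref{eq:S}, which makes the estimators differentiable functions of $\ell$ at $0$. The splines enter only through Proposition \ref{prop:spline}, so any smoother satisfying its conclusion gives the same limit laws. As in the theory of \cite{CB}, we have assumed that the model is well specified and linear in the state. Linearity makes the cost quadratic. Correct specification makes $w_\theta$ and $v_\theta$ vanish at $\theta^*$, which is why one derivative in $\theta$ is enough.

\appendix
\section{Derivation of the filtering formulas}

For completeness, we check that \eqref{eq:def} and $\hX$ are the quantities computed by the filter in \cite[Section 2.2]{CB}. The argument is the classical completion of squares; see Willems \cite{Willems}. We drop the index $\theta$ and add a term $x_0^\top Qx_0$ to the cost, with $Q$ symmetric and positive semidefinite.

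\begin{prop}
Suppose that $Q$ or $O(T)$ is nonsingular, and let $\zeta\in L^2$. The system
\begin{align*}
\dot E&=C^\top C-A^\top E-EA-\lambda^{-1}E^2,& E(0)&=Q,\\
\dot h&=-(A^\top+\lambda^{-1}E)h-C^\top\zeta-Er,& h(0)&=0,
\end{align*}
has a solution on $[0,T]$, with $E$ symmetric and $E(T)>0$. The cost has a unique minimizer, characterized by $u=\lambda^{-1}(Ex+h)$ and $x(T)=-E(T)^{-1}h(T)$. Its minimum is
\[
\int_0^T\big(|\zeta|^2-2r^\top h-\lambda^{-1}|h|^2\big)\,dt-h(T)^\top E(T)^{-1}h(T).
\]
\end{prop}

\begin{proof}
Suppose that $E$ exists on $[0,\tau]$. It is symmetric by uniqueness, and $h$ exists there because its equation is linear. Differentiating $x^\top Ex+2h^\top x$ along \eqref{eq:ode} and integrating gives
\begin{multline}\label{eq:square}
x_0^\top Qx_0+\int_0^\tau\big(|\zeta-Cx|^2+\lambda|u|^2\big)=\big(x^\top Ex+2h^\top x\big)(\tau)\\
+\int_0^\tau\big(|\zeta|^2-2r^\top h-\lambda^{-1}|h|^2\big)+\lambda\int_0^\tau\big|u-\lambda^{-1}(Ex+h)\big|^2 .
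\end{multline}
For each end value $x(\tau)=y$, exactly one pair $(x_0,u)$ makes the last integral vanish. It is found by solving a linear ODE backward in time.

As $E$ does not depend on $r$ or $\zeta$, first take $r=0$ and $\zeta=0$, so that $h=0$. Then $y^\top E(\tau)y$ is the minimum of the left side of \eqref{eq:square} over paths ending at $y$. It is nonnegative, and the path with $u=0$ bounds it by $c|y|^2$, uniformly in $\tau\le T$. So $E$ cannot blow up, and it exists on $[0,T]$. If $y^\top E(T)y=0$, the minimizing path has $u=0$, $Qx_0=0$ and $C\Phi x_0=0$. Then $x_0=0$, and so $y=0$. Thus $E(T)>0$.

For general $r$ and $\zeta$, take $\tau=T$ in \eqref{eq:square}, make the last integral vanish, and minimize over $x(T)$.
\end{proof}

\end{document}
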